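# The Limits of Alternating Relaxations for Resource Allocation Linear Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

Bateni, Ciocan, Farias and Mirrokni solve a resource allocation LP with $A$ resources and width $\rho$ by averaging the solutions of $O(\rho\log A/\epsilon^2)$ relaxations, each of which aggregates the resource constraints. They ask whether alternating with relaxations that aggregate the source constraints could converge faster. We bound the number of relaxations needed on general resource allocation LPs when each returns a basic optimal solution, and weights and ties may be chosen with full knowledge of the instance.

If solutions are averaged, $\Omega(\rho\log(2A\epsilon^2/\rho)/\epsilon^2)$ relaxations are needed for every $A\ge\rho/\epsilon^2$, however the two kinds are interleaved. If the output may be any allocation on the edges returned, the worst case is $\rho/\epsilon+\sqrt\rho/\epsilon^2$ up to logarithmic factors, while either kind alone can still need $\Omega(\rho/\epsilon^2)$. These last lower bounds use instances of quasi-polynomial size. The matching upper bound is an existence result, not a rule for learning the weights.

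## 1. Introduction

A resource allocation LP has two families of constraints: the supplies of the sources and the budgets of the resources. The solver of Bateni et al. keeps the first family and replaces the second by one weighted sum. It repeats this with new weights and averages the results. The two families can trade roles, and the first open direction in that paper is whether a method that uses both relaxations would converge faster. The second is whether a warm start would help.

We prove lower bounds that hold for every choice of weights and every interleaving, and so for every update rule and every warm start of the weights. We refer to one solved relaxation as a *call*. The number of calls needed depends on how their solutions are combined.

1. **With averaging, alternation does not improve the worst case.** Even when both relaxations have width at most $\rho$, one needs $\Omega(\rho\log(2A\epsilon^2/\rho)/\epsilon^2)$ calls if $A\ge\rho/\epsilon^2$ (Theorem 1). Thus the bound of Bateni et al. is optimal whenever $A\ge(\rho/\epsilon^2)^{1+\delta}$ for a fixed $\delta>0$. If each edge consumes a bounded number of resources, the best schedule has worst-case length $\Theta(\rho/\epsilon)$, with or without alternation (Theorem 2).

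2. **No post-processing goes below $\rho/\epsilon+\sqrt\rho/\epsilon^2$.** Suppose the edges returned by all calls are *pooled*, and the LP is solved exactly on the pool. Then $\Omega(\rho/\epsilon+\sqrt\rho/\epsilon^2)$ calls are still needed on some instances of quasi-polynomial size (Theorem 3). This is our main construction.

3. **The square root is attained, and it takes both relaxations.** Every instance has an alternating schedule of $O((\rho/\epsilon+\sqrt\rho/\epsilon^2)\log(2A/\epsilon))$ calls whose pool suffices (Theorem 4). On some instances, either relaxation alone needs $\Omega(\rho/\epsilon^2)$ calls even with pooling (Corollary 1). At $\rho=\epsilon^{-2}$ the comparison is $\epsilon^{-3}$ against $\epsilon^{-4}$, up to logarithms.

Two restrictions apply. First, the lower bounds of Theorems 1 and 3 and Corollary 1 use edges that consume many resources. They concern the general program of Bateni et al., not its advertising special cases. Second, our upper bounds choose their calls using an optimal solution. They show that the lower bounds are tight in this model, but do not give a faster solver from a cold start.

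### 1.1. Literature Review

**Iteration lower bounds.** The closest result is that of Klein and Young [2015]. They prove an $\Omega(\rho\log A/\epsilon^2)$ bound for Dantzig–Wolfe methods, for $\rho/\epsilon^2$ up to roughly $A^{1/2}$, by showing that every good solution mixes many vertices. We use the same principle. Their instance has a single source, however, so one relaxation of the source constraints solves it. Theorem 1 handles both relaxations and extends the range of $\rho/\epsilon^2$ up to $A$.

Related bounds are known for the approximate Carathéodory problem (Mirrokni et al. [2017], Reis and Rothvoss [2022]). These concern combinations of the vertices of one polytope. Pooling uses two polytopes and lets each coordinate be reweighted separately. Diakonikolas and Kornowski [2026] prove an $\Omega(\log(1/\epsilon)/\epsilon)$ bound for packing LPs in a different oracle model, in which the instance is hidden from the algorithm.

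**Rounding and sampling.** The upper bound in Theorem 2 adapts the argument of Beck and Fiala [1981]. Theorem 4 combines the sampling of sparse solutions (Lipton and Young [1994]) with a variance comparison of the kind used in dependent rounding (Bansal [2019]). Our lower bounds use a standard embedding of $\ell_2$ into $\ell_1$ in the style of Kashin [1977]. They also use the familiar method of handling limited independence by Taylor expansion, as in Kane et al. [2010].

## 2. Two Relaxations and Two Kinds of Output

Each edge $e$ belongs to one source $i(e)$, earns $p_e>0$ per unit, and consumes $c_{a,e}\ge0$ units of resource $a$. Every edge consumes some resource. Budgets $B_a$ and supplies $D_i$ are positive. Write $C=(c_{a,e})$ and

$$X=\Big\{x\ge0:\sum_{e:i(e)=i}x_e\le D_i\ \ \forall i\Big\},\qquad Y=\{x\ge0:Cx\le B\}.$$

The program is $\mathrm{OPT}=\max\{p\cdot x:x\in X\cap Y\}$. Its *size* is the total number of edges, sources and resources. A point of $X\cap Y$ is *$\epsilon$-optimal* if its revenue is at least $(1-\epsilon)\mathrm{OPT}$.

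**Calls:** A *resource call* with weights $w\ge0$ maximizes revenue over $X\cap\{w\cdot Cx\le w\cdot B\}$. This is the program Relax$(w)$ of Bateni et al. A *source call* maximizes revenue over $Y$ intersected with one nonnegative combination of the source constraints. Each call returns a basic optimal solution, as their sorting procedure does. A *schedule* specifies the kind and the weights of every call, and which basic optimum it returns.

**Outputs:** With *averaging*, the output is a nonnegative linear combination of the returned solutions. With *pooling*, it is any vector supported on the union of their supports.

**Widths:** The *width* is $\max_a\max_{x\in X}(Cx)_a/B_a$. The *source width* is $\max_i\max_{x\in Y}\sum_{e:i(e)=i}x_e/D_i$. At width $\rho$, multiplicative weights finds an $\epsilon$-optimal point by averaging $O(\rho\log A/\epsilon^2)$ resource calls and scaling down (Plotkin et al. [1995], Bateni et al.).

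Throughout, $\rho\ge4$ and $\epsilon$ is at most a sufficiently small absolute constant. All implied constants are absolute.

### 2.1. Two Preliminary Facts

The *kept polytope* of a call is $X$ for a resource call and $Y$ for a source call.

**Lemma 1.** *A returned solution has revenue at least $\mathrm{OPT}$ and lies on a face of the kept polytope of dimension at most one. In particular, a resource call uses at most two edges of each source. If the maximum revenue over the kept polytope is $\mathrm{OPT}$, this face can be taken inside the face of maximizers.*

*Proof.* The revenue bound holds because the call solves a relaxation. A vertex of the intersection of a polytope with a halfspace lies on a vertex or an edge of that polytope. Take the smallest face containing the solution. If the solution maximizes revenue over the polytope, so does all of this face. Finally, $X$ is a product of simplices, one per source. ∎

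**Lemma 2.** *For every $n$ there are $m=200n$ vectors $g_1,\dots,g_m\in\{\pm1\}^n$ such that $\frac1m\sum_h|g_h\cdot z|\ge\frac14\|z\|_2$ for all $z\in\mathbb R^n$.*

*Proof.* Choose the vectors independently and uniformly. Khintchine's inequality gives $\mathbb E|g\cdot z|\ge\|z\|_2/\sqrt3$. By symmetrization and the contraction principle (Ledoux and Talagrand [1991], Theorem 4.12),

$$\mathbb E\sup_{\|z\|_2\le1}\Big|\frac1m\sum_h|g_h\cdot z|-\mathbb E|g\cdot z|\Big|\le4\,\mathbb E\Big\|\frac1m\sum_hg_h\Big\|_2\le4\sqrt{\frac nm}<\frac1{\sqrt3}-\frac14.\qquad∎$$

## 3. Alternation with Averaging

One might hope that the errors of the two relaxations cancel in an average. We prevent this by making every resource call exhaust all sources, and every source call exhaust all resources.

### 3.1. General Programs

**Theorem 1.** *For every $A\ge\rho/\epsilon^2$ there is an instance with at most $A$ resources, at most $A$ sources, and both widths at most $\rho$, on which an $\epsilon$-optimal output by averaging requires*

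$$\Omega\Big(\frac\rho{\epsilon^2}\log\frac{2A\epsilon^2}\rho\Big)$$

*calls.*

*Proof.* Set $K=\lfloor\rho/4\rfloor$, $n=\lfloor(100\epsilon)^{-2}\rfloor$, $d=\lfloor\log_2(2A\epsilon^2/\rho)\rfloor$ and $M=Kdn$.

*A matrix that detects small supports.* Let $G$ have columns $(c,b,j)\in[K]\times[d]\times[n]$ and rows $(c,h,s)\in[K]\times[m]\times\{\pm1\}^d$. An entry is $1+s_bg_{h,j}/2$ if its row and column have the same $c$, and is zero otherwise. All column sums are equal. Let $u$ be the uniform probability vector and let $\mu=Gu$. The entries of $\mu$ lie in $[\frac1{2K},\frac3{2K}]$.

We claim that every probability vector $\lambda$ with at most $M/2$ nonzero entries satisfies

$$(G\lambda)_r\ge(1+4\epsilon)\mu_r\quad\text{for some row }r.\tag{1}$$

Put $z=\lambda-u$. If $\lambda$ has $\nu\le n$ zeros in block $(c,b)$, then $\|z_{c,b}\|_2\ge\sqrt\nu/M\ge\nu/(M\sqrt n)$. Hence $\sum_{c,b}\|z_{c,b}\|_2\ge1/(2\sqrt n)$. Choosing the best $s$ for each $h$ and applying Lemma 2 gives

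$$\max_{h,s}(Gz)_{c,h,s}\ge\sum_{b,j}z_{c,b,j}+\frac18\sum_b\|z_{c,b}\|_2.$$

Now sum over $c$. The entries of $z$ sum to zero, so some row has $(Gz)_r\ge1/(16K\sqrt n)\ge\mu_r/(24\sqrt n)$. This proves (1).

*The instance.* The variables are $\lambda,\lambda'\in\mathbb R^M_+$ and one variable $y_r$ per row of $G$. The source constraints are

$$\textstyle\sum_j\lambda_j\le1,\qquad\sum_j\lambda'_j\le1,\qquad y_r\le\mu_r\ \ \forall r.$$

The resource constraints are

$$\textstyle G\lambda\le\mu,\qquad\sum_j\lambda'_j\le1,\qquad y_r+\sum_j(2-G_{r,j})\lambda'_j\le2\ \ \forall r.$$

Both widths are at most $4K$. There are $2Km2^d+1\le A$ resources and fewer sources. Let revenue be the sum of all resource loads. Since the column sums of $G$ are equal, prices are constant within each source.

The point $\lambda=\lambda'=u$, $y=\mu$ makes every constraint tight. So $\mathrm{OPT}$ is the maximum revenue over $X$, and also over $Y$. By Lemma 1, a resource call exhausts every source and uses at most two entries of $\lambda$. A source call exhausts every resource, so it lies on a vertex or an edge of

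$$\textstyle\{\lambda\ge0:G\lambda=\mu\}\times\{(\lambda',G\lambda'):\lambda'\ge0,\ \sum_j\lambda'_j=1\}.$$

It therefore uses at most two entries of $\lambda'$.

*The bound.* Suppose there are at most $M/4$ calls. Write the output as $\alpha x^R+\beta x^S$, where $x^R$ and $x^S$ are convex combinations of the resource calls and the source calls respectively. Its revenue is $(\alpha+\beta)\mathrm{OPT}$, so $\alpha+\beta\ge1-\epsilon$.

If $\alpha\ge\beta$, apply (1) to the vector $\lambda$ of $x^R$ and consider the resource $(G\lambda)_r\le\mu_r$. Otherwise apply it to the vector $\lambda'$ of $x^S$ and consider the source $y_r\le\mu_r$. In both cases feasibility requires

$$1\ge\alpha+\beta+4\epsilon\max\{\alpha,\beta\}\ge(1-\epsilon)(1+2\epsilon),$$

which is false. ∎

### 3.2. Few Resources per Edge

An Ad-Display edge consumes one resource, and a $k$-slot GSP edge consumes at most $k$. For such programs the best schedule is shorter, but alternation again does not improve its worst case in terms of the width.

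**Theorem 2.**

*(a) If the width is at most $\rho$ and each edge consumes at most $k$ resources, some schedule of $\lceil4k\rho/\epsilon\rceil$ resource calls gives an $\epsilon$-optimal output by averaging.*

*(b) On some Ad-Display instance of width at most $\rho$, an $\epsilon$-optimal output by averaging requires $\Omega(\rho/\epsilon)$ calls, whatever their kinds.*

*Proof.* (a) Let $x^*$ be optimal. Let $Z$ be the optimal face of the resource call whose weights are optimal dual prices. By duality, $Z$ contains $x^*$ and all its points have revenue $\mathrm{OPT}$. A one-dimensional face of $Z$ lies in a face of $X$ of dimension at most two, so its direction has at most four nonzero coordinates.

Start from $z_1=\dots=z_T=x^*$. Let $Z_t$ be the smallest face of $Z$ containing $z_t$. Say that $t$ *touches* a resource if its load is not constant on $Z_t$. The directions of $Z_t$ are spanned by $\dim Z_t$ of its one-dimensional faces, so $t$ touches at most $4k\dim Z_t$ resources.

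While $\sum_t\dim Z_t>0$, fewer than $\sum_t\dim Z_t$ resources are touched by more than $4k$ indices. We can therefore move within $\prod_tZ_t$, preserving the total loads of those resources, until some $Z_t$ shrinks. Eventually every $z_t$ is a vertex.

The total load of a resource can change only once at most $4k$ indices touch it. So it changes by at most $4k\rho B_a$. For $T\ge4k\rho/\epsilon$, the average divided by $1+\epsilon$ is $\epsilon$-optimal.

(b) All prices and consumptions are one. Let $K=\rho-1$ and $d=\lfloor K/(2\epsilon)\rfloor$. A source of supply $K$ is adjacent to $d$ advertisers of budget one. Each of them also has a private source of supply $1-K/d$. One further advertiser of budget one has $d$ private sources of supply $1/d$. The width is at most $\rho$.

As before, resource calls exhaust all sources and source calls exhaust all budgets. Here $Y$ is also a product of simplices, so a source call uses at most two edges per advertiser. Suppose there are at most $d/4$ calls, and define $\alpha,\beta$ as above.

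Some source of the last advertiser gives $\alpha+2\beta\le1$. Together with $\alpha+\beta\ge1-\epsilon$, this yields $\alpha\ge1-2\epsilon$. One of the first $d$ advertisers gives $\alpha+\beta+\alpha K/d\le1$. Hence $2\epsilon(1-2\epsilon)\le\epsilon$, a contradiction. ∎

## 4. Alternation with Pooling

The instances above rely on each call receiving a single coefficient. Pooling removes this restriction, and calls for a different construction.

**Theorem 3.** *There is an instance of width at most $\rho$ and size $\exp(O(\log^3(\rho/\epsilon)))$ on which an $\epsilon$-optimal output by pooling requires*

$$\Omega\Big(\frac\rho\epsilon+\frac{\sqrt\rho}{\epsilon^2}\Big)$$

*calls.*

We give one instance for each term and take whichever bound is larger. Write $T_R$ and $T_S$ for the numbers of resource calls and source calls.

### 4.1. The First Term

Let $M=\lfloor(\rho-1)/\epsilon\rfloor$. The variables are $b$, $\lambda_i$ and $x_{i,j}$, for $i\in[M]$ and $j\in[M^2]$. The source constraints are $b\le1$, $\sum_i\lambda_i\le1$, and $\sum_jx_{i,j}\le M$ for each $i$. The resource constraints are

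$$b\le1,\qquad\sum_i\lambda_i\le1,\qquad\sum_{i,j}x_{i,j}\le M^2,\qquad b+\epsilon\Big(x_{i,j}+\sum_{i'\ne i}\lambda_{i'}\Big)\le1+\epsilon\ \ \forall i,j.$$

The width is at most $1+\epsilon M\le\rho$. Revenue is $b+\sum_i\lambda_i+M^{-2}\sum_{i,j}x_{i,j}$.

The maximum revenue over $Y$ is $3$. It is attained exactly on the simplex where $b=1$, $\sum_i\lambda_i=1$ and $x_{i,j}=\lambda_i$. The center of this simplex lies in $X$, so $\mathrm{OPT}=3$. By Lemma 1, a source call uses the edges $x_{i,j}$ of at most two indices $i$.

An $\epsilon$-optimal point has $b\ge1-3\epsilon$, and hence $x_{i,j}\le4$ for all $i,j$. If it is supported on the pool, then

$$(1-3\epsilon)M^2\le\sum_{i,j}x_{i,j}\le2T_SM+8T_RM.$$

Thus $T_R+T_S=\Omega(\rho/\epsilon)$.

### 4.2. The Second Term

**Lemma 3.** *Let $K\ge1$ be an integer and $N\ge2$ a power of two. There is an instance of width at most $3K$, source width at most $\max\{N,4\}$, and size $\exp(O(\log^3(NK/\epsilon)))$, on which an $\epsilon$-optimal output by pooling requires*

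$$T_S\ge10^{-7}\frac N{\epsilon^2}\qquad\text{or}\qquad T_R\ge10^{-7}\frac K{N\epsilon^2}.$$

Theorem 3 follows by taking $K=\lfloor\rho/3\rfloor$ and letting $N$ be the largest power of two not exceeding $\sqrt\rho$.

The idea is as follows. Each source call supplies at most two points of a set $\Omega$, and each source sees a $1/N$ fraction of $\Omega$. A source therefore has a sampling error of about $\sqrt{N/T_S}$. We introduce resources shared by sources that overlap in a common half. Their errors then point the same way and cannot be removed by reweighting. Resource calls are made inefficient by sharing each of these sources among $K$ copies.

**The point set.** Let $n=\lceil(N/\epsilon)^5\rceil$, $q=2\lceil\log_2(1/\epsilon)\rceil+2$ and $L=q\lceil\log_2n\rceil+2$. In $\mathbb F_2^L$, call an affine subspace of density $1/N$ a *flat*, and one of density $1/(2N)$ a *core*. A core $Q$ lies in exactly $2N-1$ flats $F$, and the sets $F\setminus Q$ partition the complement of $Q$.

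Fix a set $\Omega\subset\mathbb F_2^L$ of $n$ points with two properties:

- any $q$ of its points are linearly independent;
- every flat contains at most $(1+\epsilon)n/N$ of its points.

Independent uniform points have both properties with positive probability. The first fails with probability at most $n^q2^{-L}\le1/4$. By the Chernoff bound, the second fails with probability at most $N^{L+1}\exp(-\epsilon^2n/(3N))<1/2$.

Let $H$ be the matrix with the $2m$ rows $\mathbf 1\pm g_h/2$ from Lemma 2, and columns indexed by $\Omega$. Averaging over its rows, we have for every $\zeta\in\mathbb R^\Omega$

$$\operatorname{avg}_h(H\zeta)_h=\sum_z\zeta_z,\qquad\operatorname{avg}_h|(H\zeta)_h|\ge\tfrac18\|\zeta\|_2.\tag{2}$$

Let $u$ be uniform on $\Omega$ and put $\mu=Hu$. Then $\frac12\le\mu_h\le\frac32$.

**The instance.** Let $U$ range over the linear subspaces of density $1/N$, and $c$ over $[K]$. The variables are $\lambda_z$, $x^c_{U,z}$ and $y^c_{U,h}$, where $z\in\Omega$ and $h$ is a row of $H$. If $F$ is a coset of $U$ and $S\subseteq F$, write $x^c_F(S)=\sum_{z\in S\cap\Omega}x^c_{U,z}$.

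The source constraints are

$$\sum_z\lambda_z\le1,\qquad\sum_cx^c_F(F)\le\frac{(1+\epsilon)K}N\ \text{ for each flat }F,\qquad y^c_{U,h}\le2-\mu_h.$$

The resource constraints, for all $c,U,z,h$ and all cores $Q$, are

$$\sum_{z'}\lambda_{z'}\le1,\qquad\sum_{z'}x^c_{U,z'}\le1,\qquad x^c_{U,z}+\sum_{z'\ne z}\lambda_{z'}\le1,\tag{3}$$

$$(Hx^c_U)_h+y^c_{U,h}\le2,\tag{4}$$

$$\sum_{F\supset Q}\Big(x^c_F(F\setminus Q)+\frac{x^c_F(Q)}{2N-1}\Big)\le1.\tag{5}$$

Revenue is

$$\sum_z\lambda_z+\operatorname{avg}_{c,U}\sum_zx^c_{U,z}+\operatorname{avg}_{c,U,h}\big((Hx^c_U)_h+y^c_{U,h}\big).\tag{6}$$

A constraint in (3) or (4) involves at most $N$ flats, and one in (5) involves $2N-1$. Summing their supplies shows that the width is at most $3K$. Constraints (3) and (4) bound the source width by $\max\{N,4\}$. There are at most $(2N)^{L+1}$ cores and at most $N^{L+1}$ flats, which gives the stated size.

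*Proof of Lemma 3.* Put $t=\lfloor(2000\epsilon)^{-2}\rfloor$. Suppose that the pool supports an $\epsilon$-optimal point, although

$$T_S\le Nt\qquad\text{and}\qquad T_R\le\frac K{16N(512\epsilon)^2}.$$

It suffices to derive a contradiction.

**Step 1: source calls supply few points.** On $Y$, the three terms of (6) are at most $1$, $1$ and $2$. If all three bounds are attained, then (3) and (4) force

$$\sum_z\lambda_z=1,\qquad x^c_U=\lambda,\qquad y^c_U=2-H\lambda.$$

Conversely, every probability vector $\lambda$ gives a point of $Y$ in this way, with equality in (5). So the maximizers over $Y$ form a simplex. The choice $\lambda=u$ also satisfies the source constraints, so $\mathrm{OPT}=4$.

By Lemma 1, a source call uses the edges $x^c_{U,z}$ of at most two points $z$. Fix a set $W\subseteq\Omega$ of exactly $2Nt$ points that contains all points so used.

From now on, the variables denote the $\epsilon$-optimal point. Each term of (6) is within $4\epsilon$ of its maximum.

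**Step 2: at least half of the mass lies on $W$.** Since $y^c_{U,h}\le2-\mu_h$, the slack in (4) is at least the negative part of $(H(x^c_U-u))_h$. By (2) and (3), these entries have nonpositive average over $h$. Their negative parts therefore account for at least half of their absolute values. Using (2) again,

$$\operatorname{avg}_{c,U}\|x^c_U-u\|_2\le16\cdot4\epsilon=64\epsilon.$$

Let $J_{c,U}$ be the set of points $z$ for which some resource call uses $x^c_{U,z}$. For fixed $U$, the edges of all $K$ copies belong to only $N$ sources. Hence $\operatorname{avg}_{c,U}|J_{c,U}|\le2NT_R/K$. By Markov's inequality, $|J_{c,U}|\le(512\epsilon)^{-2}$ for all but at most one eighth of the pairs $(c,U)$.

The mass of $x^c_U$ on a set $J$ is at most $1$. It is also at most $|J|/n+\sqrt{|J|}\,\|x^c_U-u\|_2$. So the average mass on the sets $J_{c,U}$ is at most $\frac18+\frac18+O(\epsilon)$. All other mass lies on $W$, and the average total mass is at least $1-4\epsilon$. Therefore

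$$\operatorname{avg}_{c,U}\sum_{z\in W}x^c_{U,z}\ge\tfrac12.\tag{7}$$

**Step 3: constraint (5) bounds a correlation.** Let $x_F$ be the average of $x^c_F$ over $c$, and let $m_F=Nx_F(F)$. For a uniformly random flat $F$, the source constraints, (6) and (7) give

$$m_F\le1+\epsilon,\qquad\mathbb E(1-m_F)\le4\epsilon,\qquad N\,\mathbb E\,x_F(W\cap F)\ge\tfrac12.\tag{8}$$

In particular, $\mathbb E|1-m_F|\le6\epsilon$.

Choose an incident pair $Q\subset F$ uniformly at random. Both marginals are uniform. For $z\in F$, let $\chi_z=1$ if $z\in Q$ and $\chi_z=-1$ otherwise. The slack in (5), averaged over $c$, equals

$$\delta(Q)=\mathbb E\Big[1-m_F+(N-1)\sum_{z\in F\cap\Omega}x_F(z)\chi_z\ \Big|\ Q\Big].$$

We have $\delta\ge0$. Also $\mathbb E\delta=\mathbb E(1-m_F)\le4\epsilon$, since $\mathbb E[\chi_z\mid F]=0$. Thus $\mathbb E[\phi\delta]\le4\epsilon$ for every function $\phi$ of the core with $|\phi|\le1$. It follows that

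$$\Psi:=N\,\mathbb E\sum_{z\in F\cap\Omega}x_F(z)\chi_z\phi(Q)\le\frac N{N-1}(4\epsilon+6\epsilon)\le20\epsilon.\tag{9}$$

**Step 4: the set $W$ produces a larger correlation.** Put $\gamma=1/(10\sqrt t)$, so that $200\epsilon\le\gamma\le300\epsilon$. Choose

$$\phi(Q)=\sin\big(\gamma(|W\cap Q|-t)\big).$$

Let $w_F=|W\cap F|$ and $a_F=w_F/2-t$. Then

$$\phi(Q)=\sin(\gamma a_F+S),\qquad\text{where }S=\frac\gamma2\sum_{z\in W\cap F}\chi_z.$$

A point lies in $F$ with probability $1/N$, and two distinct points do so with probability at most $1/N^2$. So $w_F$ has mean $2t$ and variance at most $2t$. Consequently

$$\mathbb Ea_F^2\le t/2,\qquad\Pr[w_F>4t]\le\frac1{2t}=50\gamma^2.\tag{10}$$

Fix a flat $F$ with $w_F\le4t$ and a point $z\in F\cap\Omega$. We claim that

$$\mathbb E[\chi_z\phi(Q)\mid F]=\mathbf 1_{z\in W}\cos(\gamma a_F)\sin(\gamma/2)\cos(\gamma/2)^{w_F-1}+O(\epsilon^2).\tag{11}$$

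For fully independent signs this holds with no error, by taking the imaginary part of $\mathbb E[\chi_ze^{i(\gamma a_F+S)}]$.

The actual signs come from a uniformly random nonconstant affine function on $F$. Admitting the two constant functions changes the expectation by at most $2N/2^L=O(\epsilon^2)$. After this change, the signs on $F\cap\Omega$ are $q$-wise independent.

Expand $\sin(\gamma a_F+S)$ in $S$ to degree $q-1$. The polynomial part, multiplied by $\chi_z$, has the same expectation as under full independence. The remainder is at most $S^q/q!$ in absolute value. Under either distribution,

$$\frac{\mathbb ES^q}{q!}\le\Big(\frac{\gamma^2w_F}4\Big)^{q/2}\frac{(q-1)!!}{q!}\le10^{-q}\le\epsilon^2.$$

This proves (11).

For $1\le w_F\le4t$, the factor $\sin(\gamma/2)\cos(\gamma/2)^{w_F-1}$ lies in $[0.49\gamma,\,0.5\gamma]$. Also $\cos(\gamma a_F)\ge1-\gamma^2a_F^2/2$. By (10) and $m_F\le2$, the flats with $w_F>4t$ contribute an error of $O(\gamma^2)$. Combining (8), (10) and (11),

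$$\Psi\ge0.49\gamma\cdot\frac12-2\cdot\frac{\gamma^3}4\cdot\frac t2-O(\gamma^2)=0.2425\gamma-O(\gamma^2)\ge48\epsilon.$$

This contradicts (9). ∎

The same construction shows that pooling alone does not save a square root.

**Corollary 1.** *There is an instance with both widths at most $\rho$ and size $\exp(O(\log^3(\rho/\epsilon)))$ on which every schedule using only one kind of call needs $\Omega(\rho/\epsilon^2)$ calls for an $\epsilon$-optimal output, even with pooling.*

*Proof.* Take the disjoint union of two instances from Lemma 3, built for accuracy $2\epsilon$. In the first, $K=1$ and $N$ is the largest power of two not exceeding $\rho$. In the second, $K=\lfloor\rho/3\rfloor$ and $N=2$. Both have optimum $4$, so an $\epsilon$-optimal point is $2\epsilon$-optimal in each.

The maximizers over $Y$ form a product of two simplices. So a source call still supplies at most two points in each part, and the proof of Lemma 3 applies to each part. If $T_R=0$, the first part forces $T_S=\Omega(\rho/\epsilon^2)$. If $T_S=0$, the second forces $T_R=\Omega(\rho/\epsilon^2)$. ∎

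### 4.3. A Matching Schedule

**Theorem 4.** *Every instance of width at most $\rho$ with $A$ resources has an alternating schedule of*

$$O\Big(\Big(\frac\rho\epsilon+\frac{\sqrt\rho}{\epsilon^2}\Big)\log\frac{2A}\epsilon\Big)$$

*calls whose pool supports an $\epsilon$-optimal point.*

The proof splits an optimal solution into two parts and estimates each with the kind of call that has small variance on it.

*Proof.* Let $x^*$ be optimal. Let $Z$ and $Z'$ be the optimal faces of a resource call and a source call whose weights are optimal dual prices. Both contain $x^*$, and all their points have revenue $\mathrm{OPT}$. Put $N=\sqrt\rho$.

*The source call.* Let $z'$ be a random vertex of $Z'$ with mean $x^*$. Call source $i$ *heavy* in $z'$ if its usage exceeds $ND_i$. By Markov's inequality this has probability at most $1/N$. Obtain $z''$ from $z'$ by deleting the flow of all heavy sources, and put $x^{\mathrm H}=x^*-\mathbb Ez''$. Since $z'$ respects every budget,

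$$\sum_{e:i(e)=i}c_{a,e}x^{\mathrm H}_e\le B_a/N\qquad\text{for all }a,i.\tag{12}$$

*The resource call.* Starting from $x^*$, move parallel to a one-dimensional face of the smallest face of $Z$ containing the current point. Go to the boundary in one of the two directions, with probabilities that give the step mean zero. Repeat until reaching a vertex $z$. Then $\mathbb Ez=x^*$.

Each step changes at most two sources, because a one-dimensional face of $Z$ lies in a face of $X$ of dimension at most two. Let $f_i$ be any linear function of the edges of source $i$. Orthogonality of martingale increments, with $(\alpha+\beta)^2\le2\alpha^2+2\beta^2$, gives

$$\operatorname{Var}\sum_if_i(z)\le2\sum_i\operatorname{Var}f_i(z).\tag{13}$$

*The combined estimate.* Take $z$ and $z'$ independent. Put $\theta_e=x^{\mathrm H}_e/x^*_e\in[0,1]$, with $0/0=0$, and define $V_e=z''_e+\theta_ez_e$. Then $\mathbb EV=x^*$.

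Fix a resource $a$ and let $f_i(z)=\sum_{e:i(e)=i}c_{a,e}\theta_ez_e$. By (12), $\mathbb Ef_i\le B_a/N$. By the definition of width, $\sum_i\max_Xf_i\le\rho B_a$. Since $\operatorname{Var}f_i\le\max_Xf_i\cdot\mathbb Ef_i$, the right side of (13) is at most $2\rho B_a^2/N$. We obtain the following bounds for $V$.

| Quantity | Range | Mean | Variance |
|---|---|---|---|
| load of resource $a$, over $B_a$ | $[0,\rho+1]$ | $\le1$ | $\le1+2\sqrt\rho$ |
| usage of source $i$, over $D_i$ | $[0,\sqrt\rho+1]$ | $\le1$ | $\le1+\sqrt\rho$ |
| revenue, over $\mathrm{OPT}$ | $[0,2]$ | $1$ | $\le1$ |

Average $T$ independent copies of $V$, where $T$ is a large constant multiple of the expression in the theorem. By Bernstein's inequality, with probability at least $3/4$ all loads are at most $(1+\epsilon)B_a$ and revenue is at least $(1-\epsilon)\mathrm{OPT}$.

The same inequality shows that a given source exceeds $(1+\epsilon)D_i$ with probability at most $\epsilon$. This remains true conditionally on any one copy, because $(\sqrt\rho+1)/T\le\epsilon/2$. Hence the expected revenue carried by such sources is at most $\epsilon\,\mathrm{OPT}$. With probability at least $1/2$, that revenue is at most $2\epsilon\,\mathrm{OPT}$.

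Choose an outcome in which both events occur. Delete the flow of the overfull sources and divide by $1+\epsilon$. The result is $4\epsilon$-optimal and is supported on the pool of $2T$ calls. Rescaling $\epsilon$ completes the proof. ∎

### 4.4. Breaking Ties with the Weights

The schedule above chooses among tied optima. For generic prices, small changes in the weights can make this choice instead.

Call $p$ *generic* if the following holds for every edge set $\mathcal E$. Whenever the restriction of $p$ to $\mathcal E$ lies in the span of some constraint rows restricted to $\mathcal E$, those rows span $\mathbb R^{\mathcal E}$. This excludes finitely many proper subspaces. It therefore holds almost surely after the random price perturbation that Bateni et al. also use.

**Lemma 4.** *For generic prices, the weights in Theorem 4 can be chosen so that its conclusion holds whichever optimal solutions the calls return.*

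*Proof.* We treat resource calls; the argument for source calls is identical. Define $Z$ using an optimal dual solution whose resource prices $w$ have the smallest possible sum. Given a vertex $z$ of $Z$, it suffices to find weights for which all optima are arbitrarily close to $z$. Their supports then contain that of $z$.

Put $s(x)=w\cdot(Cx-B)$ and $\Delta(x)=\mathrm{OPT}+s(x)-p\cdot x$. By duality, $\Delta\ge0$ on $X$, and $Z=\{x\in X:\Delta(x)=s(x)=0\}$.

Points of $Z$ use only edges of zero reduced cost, and exhaust all sources of positive dual price. By genericity, the rows with positive dual prices span all linear functions on those edges. So there is a vector $\xi$, supported within the support of $w$, such that $z$ is the unique minimizer on $Z$ of $f(x)=\xi\cdot(Cx-B)$. Note that $f(z)\le f(x^*)=0$.

If $w=0$, then $Z=\{z\}$ and we are done. Otherwise some vertex $x^\circ$ of $X$ has $\Delta=0$ and $s>0$. If none did, then $p\cdot x-(1-\tau)s(x)\le\mathrm{OPT}$ would hold on $X$ for small $\tau>0$. The prices $(1-\tau)w$ would then be dual optimal, contrary to the choice of $w$.

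Use the weights $w+\eta\xi$ for small $\eta>0$. The aggregated constraint is $s+\eta f\le0$. Moving from $z$ toward $x^\circ$ until it is tight gives revenue $\mathrm{OPT}-\eta f(z)+O(\eta^2)$. On the other hand, any optimum $x_\eta$ satisfies

$$0\le p\cdot x_\eta-\mathrm{OPT}=s(x_\eta)-\Delta(x_\eta)\le-\eta f(x_\eta)-\Delta(x_\eta).$$

Thus $\Delta(x_\eta)$ and $s(x_\eta)$ tend to zero, and $f(x_\eta)\le f(z)+O(\eta)$. The only possible limit point is $z$. ∎

## 5. Conclusions and Future Directions

On general resource allocation LPs with enough resources, neither alternation nor a warm start improves the worst-case order of the averaging scheme of Bateni et al. Alternation can help once the returned edges are pooled. Up to logarithms, the best schedule then replaces $\rho/\epsilon^2$ by $\rho/\epsilon+\sqrt\rho/\epsilon^2$, and no schedule does better in the worst case. Two questions remain open.

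(i) *Learning the schedule:* Can a rule that sees only the returned solutions attain the bound of Theorem 4?

(ii) *Smaller and perturbed instances:* Lemma 3 uses quasi-polynomial size, exact ties in the prices, and exactly optimal source calls. Does its bound hold at polynomial size, or after a price perturbation of fixed magnitude?

## References

N. Bansal. On a generalization of iterated and randomized rounding. In *STOC*, 2019.

M. Bateni, D. F. Ciocan, V. Farias, and V. Mirrokni. A distributed solver for massive scale resource allocation linear programs. Manuscript.

J. Beck and T. Fiala. "Integer-making" theorems. *Discrete Applied Mathematics*, 3(1):1–8, 1981.

J. Diakonikolas and G. Kornowski. Nearly-tight oracle complexity of packing and covering linear programs. arXiv:2611.30805, 2026.

D. M. Kane, J. Nelson, and D. P. Woodruff. On the exact space complexity of sketching and streaming small norms. In *SODA*, 2010.

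B. S. Kashin. Diameters of some finite-dimensional sets and classes of smooth functions. *Izv. Akad. Nauk SSSR Ser. Mat.*, 41(2):334–351, 1977.

P. Klein and N. E. Young. On the number of iterations for Dantzig–Wolfe optimization and packing-covering approximation algorithms. *SIAM Journal on Computing*, 44(4):1154–1172, 2015.

M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

R. J. Lipton and N. E. Young. Simple strategies for large zero-sum games with applications to complexity theory. In *STOC*, 1994.

V. Mirrokni, R. Paes Leme, A. Vladu, and S. C. Wong. Tight bounds for approximate Carathéodory and beyond. In *ICML*, 2017.

S. A. Plotkin, D. B. Shmoys, and É. Tardos. Fast approximation algorithms for fractional packing and covering problems. *Mathematics of Operations Research*, 20(2):257–301, 1995.

V. Reis and T. Rothvoss. Approximate Carathéodory bounds via discrepancy theory. Preprint, 2022.
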